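# Decidability and undecidability of unification for transitive modal logics with the universal modality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolter and Zakharyaschev proved that unification is undecidable for every logic between $\mathsf K_u$ and $\mathsf{K4}_u$, the logics $\mathsf K$ and $\mathsf{K4}$ with the universal modality. We raise the upper end of this interval to the logic of transitive frames whose rooted subframes are finite strict chains with at most one extra point. One variable and no parameters suffice. The extra point cannot be dropped: unification and admissibility, even with parameters, are decidable for every finitely axiomatisable extension of $\mathsf{K4.3}_u$. For $\mathsf{S4}_u$ and $\mathsf{GL}_u$, unification is decidable without parameters and undecidable with one. These results settle the decidability of unification in $L_u$, with and without parameters, whenever $L$ is obtained from $\mathsf{K4}$ by adding finitely many axioms from a list of standard ones.

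## 1. Introduction

A formula is *unifiable* in a logic if some substitution turns it into a theorem. A rule is *admissible* if every substitution that unifies its premises also unifies its conclusion. Both notions have a version with *parameters*, which are atoms that substitutions must leave alone. In a consistent logic, $\varphi$ is unifiable exactly when $\varphi/\bot$ is not admissible. So all our undecidability results for unification also hold for admissibility.

For $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{GL}$ and many other transitive logics, both problems are decidable, even with parameters [Rybakov 1997; Jeřábek 2015; 2020]. Wolter and Zakharyaschev [2008] discovered that the universal modality changes this: unification is undecidable throughout the interval from $\mathsf K_u$ to $\mathsf{K4}_u$. Their reduction uses two variables and a frame of width at least four. Pawlowski [2026] has recently proved undecidability for $\mathsf K$ itself, with one variable. His frames are not transitive, and his theorem does not address what happens above $\mathsf{K4}_u$. That is the question studied here.

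Call a transitive frame *almost linear* if each of its rooted subframes is finite and becomes a strict chain after deleting at most one point.

*Our first result is that parameter-free unification in one variable is undecidable for every logic between $\mathsf K_u$ and the logic of almost linear frames.*

This interval properly contains that of Wolter and Zakharyaschev. For example, it contains $\mathsf{K4}_u$ with the axiom of width two.

*Our second result is that unification and admissibility with parameters are decidable for every finitely axiomatisable extension of $\mathsf{K4.3}_u$.*

This is the harder of the two. Frames for $\mathsf{K4.3}_u$ are forests of clusters, the universal modality links their branches, and a unifier has to work in all such forests at once. The result includes the decidability of the logics themselves, which without the universal modality is due to Zakharyaschev and Alekseev [1995].

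We also clarify two logics singled out by Wolter and Zakharyaschev. They asked whether admissibility is decidable for $\mathsf{S4}_u$. Without parameters it is, by the reduction of Rybakov [2008]. We show that one parameter makes even unification undecidable. The arXiv version of their paper also remarks, without proof, that their theorem carries over to $\mathsf{GL}_u$. For unimodal $\mathsf{GL}$ without parameters this is not so: we prove that the problem is decidable. Again, one parameter makes it undecidable.

Section 2 gives a semantic criterion for unifiability. Sections 3 and 4 prove the undecidability results, and Section 5 treats linear logics. Section 6 applies these results to the standard transitive logics.

## 2. Unification in modal logics with the universal modality

Formulas are built from variables, parameters and $\top$ using $\wedge$, $\neg$, $\Diamond$ and $\exists$. The duals of the diamonds are $\Box$ and $\forall$. We write $\Box^+\varphi$ for $\varphi\wedge\Box\varphi$, and $\Diamond^+$ for its dual. In a frame $(W,R)$, the operator $\Diamond$ is interpreted by $R$ and $\exists$ by $W\times W$ [Goranko and Passy 1992].

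The set of formulas valid in all frames is $\mathsf K_u$. A *logic* is an extension of $\mathsf K_u$ closed under modus ponens, both necessitation rules, and replacement of atoms of either kind by formulas. The least logic containing $\Lambda$ and $\chi$ is $\Lambda\oplus\chi$. The least logic containing a unimodal logic $L$ is $L_u$. The usual axioms bounding the width and depth of rooted transitive frames are $\mathsf{bw}_n$ and $\mathsf{bd}_n$, and $\mathsf{K4.3}=\mathsf{K4}\oplus\mathsf{bw}_1$. For standard facts about these logics see Chagrov and Zakharyaschev [1997].

Given $\varphi$, let $P$ be its set of parameters, which may be empty. We use the following terms.

- A formula is *ground* if all its atoms are in $P$.
- A *model* is a frame with an interpretation of $P$. A *valuation* in a model interprets the variables.
- A *$\Lambda$-model* is a model in which all ground theorems of $\Lambda$ are true everywhere.
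- A set of points is *definable* if it is the truth set of a ground formula.
- A *solution* of $\varphi$ in a model is a valuation by definable sets that makes $\varphi$ true everywhere.

Each maximal $\Lambda$-consistent set $\Gamma$ of ground formulas determines a *canonical $\Lambda$-model*. Its points are the maximal consistent sets of ground formulas that contain the same formulas $\forall\psi$ as $\Gamma$, and $R$ is defined as usual. A ground formula is true at a point iff it belongs to that point.

The next lemma is the familiar patching argument for discriminator varieties [Burris 1992]. The substitution built from "defects" by Wolter and Zakharyaschev is an instance of it.

**Lemma 2.1.** *The following are equivalent:* (a) *$\varphi$ is unifiable in $\Lambda$;* (b) *$\varphi$ has a solution in every $\Lambda$-model;* (c) *$\varphi$ has a solution in every canonical $\Lambda$-model.*

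*Proof.* A unifier can be made ground by replacing all atoms outside $P$ in its values with $\bot$. So (a) implies (b), which implies (c).

Assume (c). The set of all $\neg\forall\sigma(\varphi)$ with $\sigma$ ground is inconsistent, since otherwise it would give a canonical model without a solution. Hence $\bigvee_{i\le n}\forall\sigma_i(\varphi)\in\Lambda$ for some ground $\sigma_i$. Put
$$\delta_i=\forall\sigma_i(\varphi)\wedge\bigwedge_{j<i}\neg\forall\sigma_j(\varphi),\qquad \sigma(p)=\bigvee_{i\le n}(\delta_i\wedge\sigma_i(p)).$$
In any model, $\delta_i$ is true everywhere or nowhere. Thus $\delta_i\to\sigma(\varphi)\in\mathsf K_u$ for each $i$, and so $\sigma(\varphi)\in\Lambda$. ∎

Consider the formulas that are true throughout a given model under every replacement of their atoms by ground formulas. They form a logic. Therefore a $\Lambda$-model in which all ground instances of a parameter-free $\chi$ are true everywhere is a $\Lambda\oplus\chi$-model.

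**Lemma 2.2.** *Let $\chi$ be parameter-free, possibly sharing variables with $\varphi$. Then $\varphi$ is unifiable in $\Lambda\oplus\chi$ iff $\varphi\vee\exists\neg\chi$ is unifiable in $\Lambda$.*

*Proof.* $(\Leftarrow)$ Every instance of $\exists\neg\chi$ is refutable in $\Lambda\oplus\chi$.

$(\Rightarrow)$ Take a $\Lambda$-model. If a ground instance of $\chi$ fails somewhere, then $\exists\neg\chi$ has a solution. Otherwise we have a $\Lambda\oplus\chi$-model, in which $\varphi$ has a solution. Now apply Lemma 2.1. ∎

The following reduction is also known; see Rybakov [2008].

**Fact 2.3.** *A rule $\varphi_1,\dots,\varphi_n/\psi$ is admissible in $\Lambda$ iff $\varphi=\bigwedge_i\varphi_i$ is not unifiable or $\forall\varphi\to\psi\in\Lambda$.*

For the nontrivial direction, suppose that $\sigma$ unifies $\varphi$. Then so does $p\mapsto(\forall\varphi\wedge p)\vee(\neg\forall\varphi\wedge\sigma(p))$, and this substitution acts as the identity under the assumption $\forall\varphi$.

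## 3. Unification over almost linear frames

Let $\mathsf{AL}$ be the logic of all almost linear frames. It contains $\mathsf{K4}_u\oplus\mathsf{bw}_2$.

**Theorem 3.1.** *If $\mathsf K_u\subseteq\Lambda\subseteq\mathsf{AL}$, then unifiability in $\Lambda$ is undecidable for formulas with one variable and no parameters.*

We represent numbers by positions in descending chains. This idea is Chagrov's [Chagrov and Zakharyaschev 1997] and was also used by Wolter and Zakharyaschev. Here, however, one chain carries both coordinates of a grid.

A *tile system* $\mathcal T$ consists of tiles $1,\dots,m$ and binary relations $H$ and $V$ on them. Let $\Delta=\{(i,j)\in\mathbb N^2: i<j\}$. A *tiling* is a map $f:\Delta\to\{1,\dots,m\}$ such that
$$(f(i,j),f(i+1,j+1))\in H,\qquad (f(i,j),f(i,j+1))\in V.$$
Under $(i,j)\mapsto(i,j-i-1)$, this is an ordinary tiling of the quadrant. Its existence is therefore undecidable [Berger 1966].

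Suppose we are given formulas $N(p)$ and $N'(q)$, and formulas $\gamma_1(p,q),\dots,\gamma_m(p,q)$ that begin with $\exists$. Put
$$\tau_t=\gamma_t\wedge\bigwedge_{s>t}\neg\gamma_s,\qquad
\mathit{fit}_t=\Big(\bigvee_{(t,t')\in H}\tau_{t'}(Np,N'q)\Big)\wedge\Big(\bigvee_{(t,t')\in V}\tau_{t'}(p,N'q)\Big),$$
$$\varphi_{\mathcal T}(p,q)=\Big(\bigvee_t\tau_t(\top,N'\top)\Big)\to\bigvee_t(\tau_t\wedge\neg\mathit{fit}_t).$$
Under any valuation, each of these formulas is true everywhere or nowhere. We apply formulas to sets of points in the obvious way.

**Lemma 3.2.** (i) *If $\mathcal T$ has no tiling, then every model satisfies $\varphi_{\mathcal T}(N^i\top,N'^{\,j}\top)$ for some $(i,j)\in\Delta$.*

(ii) *Let $f$ be a tiling. Let $\mathcal A$ consist of all subsets, or of all definable subsets, of a model with domain $W$. Suppose that $\iota,\iota':\mathcal A\to\mathbb N\cup\{\infty\}$ satisfy*
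$$\iota(W)=\iota'(W)=0,\qquad \iota(Np)=\iota(p)+1,\qquad \iota'(N'q)=\iota'(q)+1,\tag{1}$$
$$\gamma_s(p,q)\text{ is true}\iff(\iota p,\iota'q)\in\Delta\text{ and }s\le f(\iota p,\iota'q).\tag{2}$$
*Then $\varphi_{\mathcal T}(p,q)$ is false for all $p,q\in\mathcal A$.*

*Proof.* (i) Give $(i,j)$ the tile $t$ if $\tau_t(N^i\top,N'^{\,j}\top)$ is true. No position gets two tiles. If all the stated instances were false, then $(0,1)$ would have a tile, and every tiled position in $\Delta$ would have two matching neighbours. This would be a tiling.

(ii) By (2), $\tau_t(p,q)$ is true iff $(\iota p,\iota'q)\in\Delta$ and $t=f(\iota p,\iota'q)$. By (1), the antecedent of $\varphi_{\mathcal T}$ is then true and its consequent is false. ∎

Given a tiling $f$, let $\mathfrak F_f$ have points $a_i$ and $r_i$ for $i\in\mathbb N$, and points $e^s_{ij}$ for $(i,j)\in\Delta$ and $1\le s\le f(i,j)$. Its relation is the transitive closure of
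$$a_{i+1}\to a_i,\qquad r_i\to r_i,\qquad r_i\to a_i,\qquad e^1_{ij}\to r_i,\qquad e^1_{ij}\to a_j,\qquad e^{s+1}_{ij}\to e^s_{ij}.$$
A rooted subframe contains at most one $r_i$, and its other points form a finite strict chain. So $\mathfrak F_f$ is almost linear. Let $\mathfrak F_f^2$ be the result of replacing each $r_i$ by a two-point cluster.

In either frame, let $\iota(p)=\iota'(p)$ be the least $i$ with $a_i\in p$, or $\infty$ if there is none. Take $N=N'=\Diamond$, so that (1) holds. Put
$$\nu=\Diamond(p\wedge\neg\Diamond p),\qquad \rho=\Diamond\nu\wedge\Box(\nu\to\Diamond\nu),$$
$$\gamma_s=\exists\big(\Diamond^{s-1}(\Diamond\rho\wedge\neg\rho)\wedge\Diamond(\neg\Diamond\rho\wedge q)\wedge\neg\Diamond(\neg\Diamond\rho\wedge\Diamond q)\big).$$

**Claim 3.3.** *Condition* (2) *holds for all subsets $p,q$ of $\mathfrak F_f$ or of $\mathfrak F_f^2$.*

*Proof of Claim.* We first show that $\rho$ holds exactly in the cluster of $r_{\iota(p)}$, and nowhere if $\iota(p)=\infty$.

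Suppose $w\models\rho$. Since $w$ has finitely many successors, it sees a reflexive point satisfying $\nu$, say in the cluster of $r_k$. Only irreflexive points can satisfy $p\wedge\neg\Diamond p$, so $i=\iota(p)$ is at most $k$. Now $a_{i+1}\models\nu\wedge\neg\Diamond\nu$, so $w$ does not see $a_{i+1}$. Hence $k=i$, and $w$ is none of the $e^s_{ij}$. Thus $w$ is in the cluster of $r_i$. Conversely, if $i=\iota(p)$ is finite, then the $\nu$-points seen from this cluster are exactly its own points. So $\rho$ holds there.

If $\iota(p)=\infty$, it follows that $\gamma_s$ is false. If $\iota(p)=i$ is finite, the first conjunct under $\exists$ holds exactly at the points $e^t_{ij}$ with $t\ge s$. The successors of such a point that satisfy $\neg\Diamond\rho$ are $a_0,\dots,a_j$. The other two conjuncts therefore say that $\iota(q)\le j$ and $\iota(q)\ge j$. ∎

It remains to code two positions by one variable. Define
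$$\psi_{\mathcal T}(p)=\varphi_{\mathcal T}\big(\neg\Box^+p,\ \neg(p\vee\Box\Box^+p)\big)\ \vee\ \exists\neg(\Box p\to\Box\Box p).$$

**Lemma 3.4.** *If $f$ is a tiling, then $\psi_{\mathcal T}$ is false in $\mathfrak F_f$ and $\mathfrak F_f^2$ under every valuation. If there is no tiling, then $\psi_{\mathcal T}$ is unifiable in $\mathsf K_u$.*

*Proof.* The first assertion follows from Claim 3.3, Lemma 3.2(ii) and transitivity.

For the second, Lemma 2.2 shows that it is enough to unify the first disjunct in $\mathsf{K4}_u$. The *height* of a point is the supremum of the lengths of paths starting there. For $i<j$, the formula
$$\theta=\Box^j\bot\wedge(\Box^i\bot\vee\neg\Box^{i+1}\bot)$$
says that the height is less than $j$ and different from $i$. In a transitive frame, a point of finite height greater than $i$ sees a point of height $i$. So $\mathsf{K4}$ proves
$$\Box^+\theta\leftrightarrow\Box^i\bot,\qquad(\theta\vee\Box\Box^+\theta)\leftrightarrow\Box^j\bot.$$
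Substituting $\theta$ for $p$ thus makes the first disjunct equivalent to $\varphi_{\mathcal T}(\Diamond^i\top,\Diamond^j\top)$. By Lemma 3.2(i), that disjunct has a solution in every $\mathsf{K4}_u$-model. Apply Lemma 2.1. ∎

Consequently, if $\Lambda$ is valid in all the frames $\mathfrak F_f$, then $\psi_{\mathcal T}$ is unifiable in $\Lambda$ iff $\mathcal T$ has no tiling. This proves Theorem 3.1.

## 4. Unification with parameters

The frames $\mathfrak F_f$ mix reflexive and irreflexive points. A single parameter can imitate this distinction.

**Theorem 4.1.** *Let $\Lambda$ be a logic contained in $\mathsf{GL}_u\oplus\mathsf{bw}_2$ or in $\mathsf{S4}_u\oplus\mathsf{bw}_2$. Then unifiability in $\Lambda$ is undecidable for formulas with one variable and one parameter.*

*Proof.* Let $c$ be a parameter. Translate formulas by recursively replacing $\Diamond\chi$ with
$$\Diamond\chi\vee(c\wedge\chi)\qquad\text{or}\qquad\big(c\wedge\Diamond(\neg c\wedge\Diamond\chi)\big)\vee\big(\neg c\wedge\Diamond(c\wedge\Diamond\chi)\big),$$
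in the first and second case respectively. In any model, the new operator is the diamond of some relation $R'$. So the translation preserves membership in $\mathsf K_u$. If there is no tiling, the translation of $\psi_{\mathcal T}$ is therefore unifiable in $\mathsf K_u$.

Now let $f$ be a tiling. In the first case, remove the loops from $\mathfrak F_f$ and make $c$ true exactly at the $r_i$. The resulting frame validates $\mathsf{GL}\oplus\mathsf{bw}_2$, and $(W,R')=\mathfrak F_f$.

In the second case, take the reflexive closure of $\mathfrak F_f^2$, which validates $\mathsf{S4}\oplus\mathsf{bw}_2$. Make $c$ true at $a_k$ iff $k$ is even, at $e^s_{ij}$ iff $j+s$ is even, and at exactly one point of each two-point cluster. Here $wR'v$ means that $wRuRv$ for some $u$ that disagrees with $w$ on $c$. Hence $(W,R')=\mathfrak F^2_f$.

In both cases, Lemma 3.4 shows that the translation of $\psi_{\mathcal T}$ has no solution in the model just described. ∎

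With more parameters, two long incomparable chains are enough, whatever surrounds them. In a transitive frame, write $x\le y$ if $x=y$ or $xRy$. Write $x<y$ if $x\le y$ and $y\not\le x$.

**Theorem 4.2.** *Let $L$ be a normal unimodal logic. Suppose that, for every $n$, some transitive frame for $L$ has a point $w$ that sees chains $a_n<\dots<a_0$ and $b_n<\dots<b_0$, with every $a_k$ incomparable with every $b_l$. Then unification with parameters is undecidable for all logics between $\mathsf K_u$ and $L_u$.*

*Proof.* We use parameters $A_0,A_1,B_0,B_1,E_1,\dots,E_m$. Let
$$N(p)=(A_0\wedge\Diamond(A_1\wedge p))\vee(A_1\wedge\Diamond(A_0\wedge p)),$$
and define $N'(q)$ in the same way from $B_0,B_1$. Put
$$\gamma_s=\exists\big(E_s\wedge\Diamond((A_0\vee A_1)\wedge p)\wedge\neg\Diamond Np\wedge\Diamond((B_0\vee B_1)\wedge q)\wedge\neg\Diamond N'q\big).$$
If there is no tiling, then $\varphi_{\mathcal T}$ is unifiable in $\mathsf K_u$ by Lemmas 3.2(i) and 2.1.

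Let $f$ be a tiling. A nonprincipal ultraproduct $\mathfrak G$ of the given frames has a point $w$ and two infinite chains $(a_k)$ and $(b_k)$ with the stated properties. Finite subsets of $\mathfrak G$ are ultraproducts of subsets. By Łoś's theorem, all theorems of $L$ therefore hold in $\mathfrak G$ when the atoms are interpreted by finite sets.

For $(i,j)\in\Delta$, define a model $\mathfrak M_{ij}$ on $\mathfrak G$ by the following marks and no others:

- $a_k$ is marked with $A_{k\bmod2}$ for $k\le i$;
- $b_k$ is marked with $B_{k\bmod 2}$ for $k\le j$;
- $w$ is marked with all $E_s$ such that $s\le f(i,j)$.

The disjoint union of these models is an $L_u$-model. Indeed, in a ground instance of a theorem of $L$, subformulas beginning with $\exists$ can be replaced by their truth values.

All marked copies of $a_k$ generate the same submodel. So a definable set $p$ contains all of them or none. Let $\iota(p)$ be the least $k$ for which it contains them, or $\infty$. Define $\iota'$ likewise from the $b_k$. Since the marks alternate, (1) holds. At the copy of $w$ in $\mathfrak M_{ij}$, the body of $\gamma_s$ says that $s\le f(i,j)$, $\iota(p)=i$ and $\iota'(q)=j$. This gives (2). By Lemma 3.2(ii), $\varphi_{\mathcal T}$ is not unifiable in $L_u$. ∎

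## 5. Unification in linear logics

**Theorem 5.1.** *There is an algorithm that, given an axiom $\chi$ and a formula $\varphi$ with parameters, decides whether $\varphi$ is unifiable in $\mathsf{K4.3}_u\oplus\chi$. The same holds for admissibility of rules with parameters.*

A formula is a theorem iff it is unifiable after its variables are renamed to fresh parameters. So the second assertion follows from the first by Fact 2.3. Since $\chi$ may be taken parameter-free, Lemma 2.2 leaves only unification in $\mathsf{K4.3}_u$ to be decided.

Our aim is to replace definability in Lemma 2.1 by a first-order condition on valuations. Forests of clusters also underlie Jeřábek's [2020] algorithms for linear logics without $\forall$. The additional difficulty here is to pass from a valuation by arbitrary sets to a definable one without changing which formulas are satisfied.

Fix $\varphi$. The *colour* of a point is the set of parameters true at it. We write ${\uparrow}A$ and ${\downarrow}A$ for upward and downward closure under $\le$. A model is *linear* if $R$ is transitive and any two points of any ${\uparrow}x$ are comparable. Put $S(x)=\{y:x<y\}$. Call $x$ a *limit* if $S(x)$ is nonempty and has no least element.

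A linear model is *tidy* if it satisfies the following conditions.

- **(T1)** There is no infinite chain $x_0<x_1<\cdots$.
- **(T2)** Distinct points of a cluster have distinct colours.
- **(T3)** If $x$ is a limit and $x<y$, then $x<z<y$ for some $z$ with the colour of $x$.

A valuation, not necessarily definable, is *tame* if every subformula of $\varphi$ that is true at a limit $x$ is also true somewhere in $S(x)$.

**Lemma 5.2.** *The formula $\varphi$ is unifiable in $\mathsf{K4.3}_u$ iff every countable tidy model has a tame valuation that makes $\varphi$ true everywhere.*

*Proof of Lemma.* $(\Rightarrow)$ By Lemma 2.1, $\varphi$ has a solution in every tidy model. We show that definable valuations are tame. By (T3), it suffices to prove the following for every ground $\psi$:

> For each limit $x$ there is $y>x$ such that $\psi$ has the same value at $x$ as at every $z$ with $x<z<y$ that has the colour of $x$.

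We use induction on $\psi$. Atoms, negations and formulas beginning with $\exists$ are immediate. For a conjunction, take the lower of the two points $y$. If $\Diamond\psi$ is false at $x$, it is false throughout $S(x)$. If it is true at $x$, then $\psi$ holds at some $y>x$. Indeed, a witness in the cluster of $x$ is itself a limit, so the induction hypothesis and (T3) give a witness in $S(x)$. Then $\Diamond\psi$ holds at every $z<y$.

$(\Leftarrow)$ Let $X$ be a canonical $\mathsf{K4.3}_u$-model. By Lemma 2.1, it suffices to construct a solution in $X$.

We use the standard facts that $X$ is linear, that it is a Stone space whose clopen sets are the definable ones, and that $R$ is closed. In particular, ${\uparrow}A$, ${\downarrow}A$ and $\Diamond A=R^{-1}(A)$ are closed when $A$ is closed. Thus $S(x)$ is closed when $x$ is not a limit.

**Claim 5.3.** *$X$ is tidy.*

*Proof of Claim.* Condition (T1) is a special case of a theorem of Fine [1974], but a direct proof is short. Let $I$ be a convex set of pairwise comparable points. Suppose that each point of $I$ sees, within $I$, every colour occurring in $I$. Then points $x,x'\in I$ of equal colour satisfy the same ground formulas, and so coincide. In the induction step for $\Diamond\psi$, let $xRw$ and $w\models\psi$. If $w\in I$, then $x'$ sees a point of $I$ with the colour of $w$, and that point satisfies $\psi$. If $w\notin I$, then linearity and convexity give $x'Rw$.

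Taking $I$ to be a proper cluster gives (T2). Given $x_0<x_1<\cdots$, consider the sets $I_k=\{y: x_k\le y\le x_l\text{ for some }l\}$. One with the fewest colours satisfies our assumptions on $I$. It is therefore finite, which is impossible. This proves (T1).

For (T3), let $x$ be a limit and $x<y$. The set $S(x)$ is not closed. Otherwise, by compactness, the sets $S(x)\cap{\downarrow}z$ with $z\in S(x)$ would have a common point, which would be a least element of $S(x)$. The closure of $S(x)$ lies in ${\uparrow}x$, so it meets the cluster of $x$. This closure is also upward closed, because $S(x)$ is upward closed and $\Diamond$ preserves clopen sets. Hence it contains $x$. The points outside ${\uparrow}y$ with the colour of $x$ form a neighbourhood of $x$. Any $z\in S(x)$ in this neighbourhood is as required. ∎

A *region* is either $X$ or a set $Y_x=\{y:yRx\}$, where $x$ is not a limit. Regions are closed downsets.

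**Claim 5.4.** *If $A$ is clopen in a region $Y$, then so are $\Diamond A$ and ${\downarrow}A$.*

*Proof of Claim.* This is clear for $X$. Let $Y=Y_x$ and $A=A'\cap Y$, with $A'$ clopen in $X$. Choose a clopen $B\ni x$ disjoint from $S(x)$. We have
$$\Diamond A=Y\cap\Diamond(A'\cap\Diamond B).$$
The inclusion from left to right holds because $Y\subseteq\Diamond B$. Conversely, suppose $yRx$ and $yRzRb$, where $z\in A'$ and $b\in B$. Then $b$ is comparable with $x$ and is not in $S(x)$. So $b\le x$, and $z\in A$. Finally, ${\downarrow}A=A\cup\Diamond A$. ∎

Let $D$ be the set of all $\psi$ such that $\Diamond\psi$ is a subformula of $\varphi$. Let $s\subseteq D$, and let $\Theta$ be a nonempty family of sets of subformulas of $\varphi$, with the discrete topology. An *$(s,\Theta)$-labelling* of $Z\subseteq X$ is a continuous map $\lambda:Z\to\Theta$ such that, for every $y\in Z$:

- **(L1)** the parameters in $\lambda(y)$ form the colour of $y$;
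- **(L2)** $\{\psi:\Diamond\psi\in\lambda(y)\}=s\cup\bigcup\{\lambda(z)\cap D: z\in Z,\ yRz\}$.

Thus $s$ records the formulas already witnessed above $Z$. The restriction of a labelling of $Z$ to a subset that is upward closed in $Z$ is again a labelling.

An *$(s,\Theta)$-patch* of a region $Y$ is a downset that is clopen in $Y$ and has an $(s,\Theta)$-labelling. In the next two claims, $Y$, $s$ and $\Theta$ are fixed, and "clopen" means clopen in $Y$.

**Claim 5.5.** *Let $u_1,\dots,u_k\in Y$ be pairwise incomparable and not limits. Let $Q={\downarrow}\{u_1,\dots,u_k\}$, and let $G\subseteq Y\setminus Q$ be finite. Then every labelling of $Q$ extends to a labelling of a patch disjoint from $G$.*

*Proof of Claim.* The closed upset ${\uparrow}G\cup\bigcup_iS(u_i)$ contains no $u_i$. Choose a clopen $A$ that contains all the $u_i$ and misses this upset. Then $Z_0={\downarrow}A$ is clopen and misses it too. By linearity, $Q$ is upward closed in $Z_0$.

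Since $Q$ is closed in the Stone space $Z_0$, its labelling extends to a continuous map $\lambda:Z_0\to\Theta$. Let $E$ be the set of points at which (L1) or (L2), read for $Z_0$, fails. By Claim 5.4, $E$ is clopen. It misses $Q$ because $Q$ is upward closed in $Z_0$. As $Q$ is a downset, the closed set ${\uparrow}E$ also misses $Q$.

Choose a clopen $B$ with $Q\subseteq B\subseteq Z_0\setminus{\uparrow}E$, and put
$$B'=B\setminus{\downarrow}(Z_0\setminus B),\qquad Z={\downarrow}B'.$$
The set $B'$ is clopen, contains $Q$, and is upward closed in $Z_0$. By linearity, the clopen downset $Z$ is also upward closed in $Z_0$. It misses $E$ because $B$ misses ${\uparrow}E$. So $\lambda$ restricts to a labelling of $Z$. ∎

**Claim 5.6.** *Let $Z_1,\dots,Z_n$ be patches with labellings $\lambda_1,\dots,\lambda_n$. Their union $Z$ has a labelling that agrees with $\lambda_1$ at every $y\in Z$ with $Z\cap{\uparrow}y\subseteq Z_1$.*

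*Proof of Claim.* Put
$$O_i=Z\setminus{\downarrow}(Z\setminus Z_i)=\{y\in Z:Z\cap{\uparrow}y\subseteq Z_i\}.$$
This is a clopen subset of $Z_i$ and is upward closed in $Z$. By linearity, it is also a downset. For $y\in Z$, the sets $Z_i\cap{\uparrow}y$ are nested, so one of them equals $Z\cap{\uparrow}y$. Hence the $O_i$ cover $Z$.

The sets $O_i\setminus\bigcup_{j<i}O_j$ therefore partition $Z$ into clopen parts that are upward closed in $Z$. Use $\lambda_i$ on the $i$th part. ∎

Now choose a countable elementary substructure $X_0$ of $X$, in the first-order language of $R$ and the colours, with the following property.

> **(†)** Let $Y$ be $X$ or a region $Y_x$ with $x\in X_0$. Take any $s$, any $\Theta$, any finite $G\subseteq X_0$ and any colour. If some point of $Y$ of that colour lies in no $(s,\Theta)$-patch of $Y$ disjoint from $G$, then $X_0$ contains such a point.

For a countable set, (†) asks for only countably many witnesses. So $X_0$ can be obtained as the union of an elementary chain of length $\omega$, using the Löwenheim–Skolem theorem at each step.

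The model $X_0$ is tidy, since (T1) passes to substructures and the other conditions are first-order. A point of $X_0$ is a limit there iff it is a limit in $X$. Also, if $u\in X_0$ and $S(u)$ has a least element, then it has one in $X_0$.

By assumption, $X_0$ has a tame valuation making $\varphi$ true everywhere. For $y\in X_0$, let its *type* $\mathrm{tp}(y)$ be the set of subformulas of $\varphi$ true at $y$ under this valuation. Put
$$\Theta=\{\mathrm{tp}(y):y\in X_0\},\qquad h(y)=D\cap\bigcup\{\mathrm{tp}(z):z\in X_0,\ y\le z\}.$$
We keep this $\Theta$ fixed and speak simply of $s$-labellings.

**Claim 5.7.** *Let $(Y,s)$ be either $(X,\emptyset)$ or $(Y_x,h(x))$, where $x\in X_0$ is not a limit. For every finite $F\subseteq Y\cap X_0$, there is an $s$-labelling of $Y$ that agrees with $\mathrm{tp}$ on $F$.*

*Proof of Claim.* We use induction on $|D\setminus s|$. Every $y\in Y\cap X_0$ satisfies $\Diamond\psi$ for all $\psi\in s$, and hence $h(y)\supseteq s$. Call such a $y$ *quiet* if $h(y)=s$. Call $t\in\Theta$ *neutral* if $\{\psi:\Diamond\psi\in t\}=s$ and $t\cap D\subseteq s$. Quiet points have neutral types.

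A *jump* is a point $u\in Y\cap X_0$ such that $h(u)\supsetneq s$, but $h(z)\subseteq s$ for all $z\in X_0\cap S(u)$. By tameness, a jump is not a limit. Two jumps are either incomparable or in the same cluster.

Every non-quiet $y\in Y\cap X_0$ lies below a jump. To see this, use (T1) to choose a maximal $u\ge y$ in $X_0$ with $h(u)\not\subseteq s$. If $Y=Y_x$, then $u$ is comparable with $x$, and $x\le u$ would give $h(u)\subseteq s$. So $u\in Y$.

*Step 1. For every jump $u$ and finite $F'\subseteq X_0\cap{\downarrow}u$, there is an $s$-labelling of ${\downarrow}u$ that agrees with $\mathrm{tp}$ on $F'$.*

Let $C$ be the cluster of $u$ in $X_0$, which is finite by (T2). Then
$$h(u)=s\cup\bigcup_{z\in C}(\mathrm{tp}(z)\cap D).\tag{3}$$
The induction hypothesis gives an $h(u)$-labelling $\mu$ of $Y_u$ that agrees with $\mathrm{tp}$ on $(F'\cup C)\cap Y_u$.

If $u$ is reflexive, then $Y_u={\downarrow}u$, and all its points see all of $C$. By (3), $\mu$ is already an $s$-labelling.

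If $u$ is irreflexive, then ${\downarrow}u$ is the disjoint union of the closed sets $Y_u$ and $\{u\}$. Extend $\mu$ by $\mu(u)=\mathrm{tp}(u)$. Condition (L2) for $s$ holds at $u$, since $\{\psi:\Diamond\psi\in\mathrm{tp}(u)\}=s$. It holds on $Y_u$ by (3).

*Step 2. We label the non-quiet points of $F$.*

Choose pairwise incomparable jumps $u_1,\dots,u_k$ such that $Q={\downarrow}\{u_1,\dots,u_k\}$ contains these points. The sets ${\downarrow}u_i$ are pairwise disjoint closed downsets. So Step 1 gives an $s$-labelling of $Q$ that agrees with $\mathrm{tp}$ on $F\cap Q$.

Let $G$ consist of the quiet points of $F$ and, for each $i$ with $S(u_i)\cap Y\ne\emptyset$, a least element of $S(u_i)$ chosen in $X_0$. All points of $G$ are quiet points of $Y$, so none lies below a jump. Claim 5.5 extends the labelling of $Q$ to a patch $Z_1$ disjoint from $G$.

*Step 3. We label the rest of $Y$.*

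Call a colour *bad* if it is not the set of parameters of any neutral type. A point of $Y\cap X_0$ with a bad colour is not quiet, so it lies below a jump. By Step 1 and Claim 5.5, it belongs to a patch disjoint from $G$. By (†), the same is true of *every* point of $Y$ with a bad colour. These points form a compact set. So finitely many patches $Z_2,\dots,Z_n$ disjoint from $G$ cover them.

The downset $Z=Z_1\cup\dots\cup Z_n$ misses $G$ and lies in $Y$. It therefore misses every $S(u_i)$, and so $Z\cap{\uparrow}y\subseteq Q\subseteq Z_1$ for $y\in Q$. By Claim 5.6, $Z$ has an $s$-labelling that agrees with $\mathrm{tp}$ on $F\cap Q$.

The set $Y\setminus Z$ is clopen in $Y$, has no bad colours, and contains the quiet points of $F$. Divide it into finitely many relatively clopen parts, each of constant colour and with at most one point of $F$. Label each part with a neutral type of its colour, using $\mathrm{tp}(y)$ if it contains $y\in F$.

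Neutral labels contribute only members of $s$ to the right-hand side of (L2). So (L2) remains true on $Z$. It is also true on $Y\setminus Z$, since no point there sees a point of $Z$. ∎

Apply Claim 5.7 to $(X,\emptyset)$, with $F$ containing a point of each type in $\Theta$. We obtain a *surjective* $\emptyset$-labelling $\lambda:X\to\Theta$. Interpret each variable $p$ by $\{y:p\in\lambda(y)\}$. This set is clopen, hence definable.

By induction, a subformula $\psi$ of $\varphi$ is true at $y$ iff $\psi\in\lambda(y)$. For parameters use (L1), for Boolean connectives use the fact that labels are types, and for $\Diamond$ use (L2). For $\exists$, note that $\exists\psi$ belongs to a given member of $\Theta$ iff $\psi$ belongs to some member, and use surjectivity. Since $\varphi$ belongs to every member of $\Theta$, we have a solution in $X$. This completes the proof of Lemma 5.2. ∎

The last step is a routine application of Rabin's [1969] theorem that the monadic second-order theory of the infinite ternary tree is decidable.

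**Lemma 5.8.** *The condition in Lemma 5.2 is decidable.*

*Proof.* Let $U$ be the set of nonempty finite sequences of rationals. Order it by letting $v\le wq$ iff $v=wq'w'$ for some rational $q'\le q$ and some possibly empty sequence $w'$. Identify $\mathbb Q$ with $\{0,1\}^*$ under the infix order, and separate the entries of a sequence by a third letter. This interprets $(U,\le)$ in the ternary tree. So its monadic second-order theory is decidable.

Every countable poset in which all sets ${\uparrow}x$ are chains embeds in $U$. To see this, add a top element $x_0$ and enumerate the poset as $x_0,x_1,\dots$. Put $J_n={\uparrow}x_n\setminus\bigcup_{k<n}{\uparrow}x_k$. For nonempty $J_n$ with $n>0$, let $k<n$ be the largest index such that $J_k$ meets ${\uparrow}x_n$. Then
$${\uparrow}x_n\setminus J_n=(J_k\cap{\uparrow}x_n)\cup({\uparrow}x_k\setminus J_k).\tag{4}$$
Insert a new element $j_n$ into the chain $J_k$, below $J_k\cap{\uparrow}x_n$ and above the rest of $J_k$. Elements inserted at the same cut may be ordered arbitrarily. Identify each enlarged chain with a subset of $\mathbb Q$. Let $w_0$ be empty and $w_n=w_kj_n$. By (4) and induction on $n$, the map sending $x\in J_n$ to $w_nx$ is an embedding.

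A countable tidy model can therefore be represented by a nonempty subset of $U$, standing for its clusters, and finitely many further subsets. These record which clusters are reflexive and which colours each cluster contains. A cluster has at least one colour, and exactly one if it is irreflexive. By (T2), a point is determined by its cluster and its colour. So a valuation is represented by one subset for each pair of a variable and a colour.

Condition (T1) is monadic second-order. Condition (T3), truth of subformulas and tameness are first-order in these subsets. Hence the condition in Lemma 5.2 is expressed by a monadic second-order sentence about $U$ that can be computed from $\varphi$. ∎

Theorem 5.1 follows from Lemmas 5.2 and 5.8.

## 6. Applications to standard transitive logics

**Theorem 6.1.** *Parameter-free unification is decidable for every finitely axiomatisable extension $\Lambda$ of $\mathsf{GL}_u$.*

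*Proof.* In a finite strict partial order, a point of height $n$ sees points of exactly the heights below $n$. So the truth of a unimodal formula without atoms depends only on height. It follows that all instances of $\mathsf{bw}_1$ by such formulas are valid in these frames, and hence belong to $\mathsf{GL}$.

In a given model, subformulas beginning with $\exists$ can be replaced by their truth values. Thus, for $P=\emptyset$, the $\Lambda$-models are exactly the $\Lambda\oplus\mathsf{bw}_1$-models. Apply Lemma 2.1 and Theorem 5.1. ∎

Call the following axioms *standard*:

- seriality $\Diamond\top$ and reflexivity $\Box p\to p$;
- Löb's axiom $\Box(\Box p\to p)\to\Box p$;
- the weak Grzegorczyk axiom $\Box(\Box(p\to\Box p)\to p)\to\Box p$;
- the McKinsey and Geach axioms $\Box^+\Diamond^+p\to\Diamond^+\Box^+p$ and $\Diamond^+\Box^+p\to\Box^+\Diamond^+p$;
- $\mathsf{bw}_n$ and $\mathsf{bd}_n$ for $n\ge1$.

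**Theorem 6.2.** *Let $\Sigma$ be a finite set of standard axioms such that $L=\mathsf{K4}\oplus\Sigma$ is consistent.*

(i) *Unification with parameters is decidable for $L_u$ iff $\Sigma$ contains $\mathsf{bw}_1$ or some $\mathsf{bd}_n$.*

(ii) *Parameter-free unification is decidable for $L_u$ iff $\Sigma$ contains $\mathsf{bw}_1$, some $\mathsf{bd}_n$, seriality, reflexivity or Löb's axiom.*

*Proof.* (i) The case of $\mathsf{bw}_1$ is Theorem 5.1.

If $\mathsf{bd}_n\in\Sigma$, then by Segerberg's theorem $L$ has only finitely many inequivalent formulas over any finite set of atoms [Chagrov and Zakharyaschev 1997]. The same holds for $L_u$, because every formula is equivalent to a Boolean combination of formulas $\psi$ and $\exists\psi$ with $\psi$ unimodal. So the finitely axiomatised logic $L_u$ has the finite model property and is decidable. We can therefore generate ground formulas until their equivalence classes are closed under the connectives, and then test all ground substitutions.

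In the remaining cases, consider two incomparable finite chains with a common root and a common top point. Make all points irreflexive if $\Sigma$ contains Löb's axiom, and reflexive otherwise. These frames validate $L$, since consistency prevents Löb's axiom from occurring with seriality or reflexivity. Theorem 4.2 gives undecidability.

(ii) The axioms $\mathsf{bw}_1$ and $\mathsf{bd}_n$ are covered by (i), and Löb's axiom by Theorem 6.1. With seriality or reflexivity, every formula without atoms reduces effectively to $\top$ or $\bot$. Unification is then decidable, as Wolter and Zakharyaschev observed.

All other standard axioms are valid in the frames $\mathfrak F_f$. Indeed, their rooted subframes are finite, have width at most two, have no proper clusters, and have the top point $a_0$. Lemma 3.4 therefore gives undecidability. ∎

## 7. Conclusion

The undecidability found by Wolter and Zakharyaschev persists over frames whose rooted parts differ from chains by a single point. It disappears, even with parameters, for all finitely axiomatisable extensions of $\mathsf{K4.3}_u$. For logics built from the standard axioms, Theorem 6.2 locates the boundary exactly.

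We have not classified all transitive logics. In particular, there are nonlinear logics of infinite depth to which none of our reductions applies. The exact complexity of unification in $\mathsf{K4.3}_u$ also remains open.
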